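# ON THE PRICE OF DIMENSION IN STOCHASTIC OPTIMIZATION BASED ON CENSORED RANDOM VECTORS

Claude

*Autonomous unpublished manuscript*

We study a stochastic optimization problem with bounded cost whose random input is a $d$-dimensional vector, known only through $N$ componentwise right-censored observations. The censoring vector is independent of the input. Both joint distributions are unknown, and no smoothness or dependence structure is assumed. Suppose that every value of the input is observed completely with probability at least a given $a>0$. We prove that, for $M$ feasible decisions, both the error of the optimal value and the true excess cost of the decision can be made of mean order $\sqrt{\ln M/(aN)}+a^{-1}\sqrt{d/N}$, up to logarithmic factors. Hence the required sample size is essentially linear in the dimension. The second term is absent when the censoring law is known. We show that, up to logarithms, no procedure avoids it when $d$ is large, $a\le 1/2$ and $a^{-3}d\ln^4d\le N\le d^K$ with $K$ fixed. The procedure attaining the upper bound comes from a minimax argument and is not claimed to be computationally efficient.

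*Keywords:* optimization, multivariate censoring, minimax rate, mutual information, curse of dimensionality

*Classification:* 62N02, 62C20, 90C15

## 1. INTRODUCTION

Consider the stochastic optimization problem

$$\phi^*(F)=\inf_{v\in V}\phi_F(v),\qquad \phi_F(v)=E_F\,\varphi(Y,v),\tag{1}$$

in which the distribution $F$ of $Y$ is known only through data. A statistical procedure returns an estimate $\phi_N^*$ of the optimal value and a decision $v_N$. Its precision is measured by $|\phi_N^*-\phi^*(F)|$ and by the *regret* $\phi_F(v_N)-\phi^*(F)$.

For complete data and bounded costs, the standard bounds do not depend on the dimension of $Y$ (Shapiro et al. [17]). This is a main reason why empirical methods are useful in stochastic programming. Volf [19], building on Kaňková [8], asked how much precision is lost when the data are censored. He formulated (1) for a random variable or vector and treated the scalar case, obtaining rates for the optimal value and convergence of the regret along a subsequence. Later finite-sample results, such as those of Ausset et al. [1] and of Kumar and Mouchtaki [9], also have one censored quantity per observation. However, the lifetimes of the parts of a machine, or the demands for several products, form a vector in which each coordinate is censored separately.

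Survival analysis offers estimates for such data (Dabrowska [4], Gill et al. [7], van der Laan [18], Prentice and Zhao [11]). Their theory is asymptotic, keeps the dimension fixed, and concerns rectangles at whose upper corner a positive fraction of the sample is still at risk. Dabrowska's estimate, moreover, assigns negative masses (Pruitt [12]). Fotakis et al. [6] give finite-sample bounds for randomly coarsened discrete data, but these grow with the number of possible values, which is exponential in $d$. We know of no guarantee for (1) that is uniform in both unknown distributions and polynomial in $d$.

The present paper gives such a guarantee and shows that it is nearly sharp. Take two decisions, a bounded cost, and probability at least $a$ that any given value of $Y$ is observed completely. If the censoring law is known, about $1/(a\varepsilon^2)$ observations suffice for precision $\varepsilon$. If it is unknown, about

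$$d/(a^2\varepsilon^2)$$

observations suffice, up to logarithms. In the range stated in Theorem 3, this many are also necessary, again up to logarithms. Thus censoring destroys the independence of dimension, but it does not cause an exponential curse.

Section 2 describes the model. Section 3 contains the main tool, an information inequality for coarsened data. The upper bounds are proved in Section 4, including a faster rate under a growth condition and a version for censoring that removes the tails. Section 5 presents an example on which no procedure does substantially better.

## 2. RANDOM CENSORING OF VECTORS

Let $Y\in R^d$ and $Z\in(-\infty,\infty]^d$ be independent, with distributions $F$ and $G$. The coordinates within each vector may be dependent, and atoms are allowed. The data are $N$ independent copies of $(X,\delta)$, where

$$X_j=\min(Y_j,Z_j),\qquad \delta_j=1[Y_j\le Z_j],\qquad j=1,\dots,d.$$

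Inequalities between vectors are meant componentwise. Put $\overline G(y)=P(Z\ge y)$, the probability that the value $y$ is observed completely, and $\overline G_j(s)=P(Z_j\ge s)$.

If $G$ is known, the problem is solved by weighting the complete observations. We recall this standard fact for comparison.

**Proposition 1.** Let $0\le\varphi\le1$, let $V$ have $M$ elements, and let $\overline G(Y)\ge a$ almost surely. Let $\hat\phi(v)$ be the sample mean of $1[Y\le Z]\varphi(Y,v)/\overline G(Y)$. Then

$$E\max_{v}|\hat\phi(v)-\phi_F(v)|\le\sqrt{\frac{2\ln(2M)}{aN}}+\frac{\ln(2M)}{aN}.$$

*Proof.* The summands lie in $[0,1/a]$, have mean $\phi_F(v)$, and have variance at most $1/a$. Apply Bernstein's bound for the maximum of $2M$ averages. □

In the scalar case the product-limit estimate supplies the missing weights from the individuals still at risk. In high dimension these risk sets are typically empty. Indeed, if $Y$ has independent continuous coordinates, an independent copy exceeds it in all coordinates with probability $2^{-d}$. We therefore shall not estimate the weights at all.

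Below, $H$ and $I$ denote entropy and mutual information, with natural logarithms. We use the chain rule, the data processing inequality and Pinsker's inequality (Cover and Thomas [3]). For $p,q\ge0$ let

$$\mathrm{kl}(p,q)=p\ln(p/q)-p+q,$$

with $\mathrm{kl}(0,q)=q$ and $\mathrm{kl}(p,0)=\infty$ for $p>0$. This function is nonnegative, jointly convex and homogeneous of degree one. Its sum over the coordinates of two probability vectors is their Kullback–Leibler divergence.

## 3. PRELIMINARY RESULTS

We start with an elementary inequality.

**Lemma 1.** Let $\alpha,q>0$, $p,g\ge0$, $x\ge\alpha p$ and $\bar x\ge\alpha q$. Then

$$\mathrm{kl}(x,gq)+\mathrm{kl}(x,gp)+\mathrm{kl}(x,\bar x)\ge\frac\alpha7\,\mathrm{kl}(p,q).$$

*Proof.* For $x,p>0$ the sum of the first two terms is smallest at $g=2x/(p+q)$. Hence

$$\mathrm{kl}(x,gq)+\mathrm{kl}(x,gp)\ge x\ln\frac{(p+q)^2}{4pq}.\tag{2}$$

For $x>0=p$ the left side is infinite.

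Let first $s=p/q\ge1/4$. The function $7\ln\frac{(1+s)^2}{4s}-(\ln s-1+1/s)$ vanishes at $1$ and has derivative $(s-1)(6s-1)/(s^2(1+s))$. It is therefore nonnegative for $s\ge1/4$. The claim follows from (2) and $x\ge\alpha p$.

Let now $p<q/4$, so that $\mathrm{kl}(p,q)\le q$. If $x\ge\alpha q/2$, then (2) is at least $\frac12\alpha q\ln\frac{25}{16}>\alpha q/7$. Otherwise $x<\bar x/2$, and $\mathrm{kl}(x,\bar x)\ge\frac12(1-\ln2)\bar x>\alpha q/7$. □

The next statement concerns an abstract finite model. Let $\mathcal Y,\mathcal Z$ be finite sets, and let each $z\in\mathcal Z$ determine a partition $\pi_z$ of $\mathcal Y$. Let $\theta$ be a random parameter with finitely many values. Given $\theta$, let $Y\in\mathcal Y$ and $Z\in\mathcal Z$ be independent. The *ideal observation* $O$ is the block of $\pi_Z$ containing $Y$. The *actual observation* $W$ is any finitely valued variable defined jointly with $(\theta,Y,Z)$.

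Given $\theta$, let $W_1,\dots,W_n$ be independent copies of $W$, independent of $(Y,Z,W)$. Let $\nu$ be uniform on $\{0,\dots,n-1\}$ and independent of everything else. Put $\mathcal D=(\nu,W_1,\dots,W_\nu)$.

**Proposition 2.** Let $\mathcal Y_*\subset\mathcal Y$ and $\alpha>0$. Suppose that

$$P(\{y\}\in\pi_Z\mid\theta)\ge\alpha\quad\text{whenever } y\notin\mathcal Y_*\text{ and }P(Y=y\mid\theta)>0.\tag{3}$$

Put $\lambda=14/\alpha$, $\eta_*=P(Y\in\mathcal Y_*)$ and $h_*=\eta_*\ln(|\mathcal Y_*|/\eta_*)$, with $h_*=0$ if $\eta_*=0$. Then, for every function $U=U(\theta)$,

$$I(Y;U\mid\mathcal D)\le\lambda\Big(\frac{H(U)}n+H(O\mid W)\Big)+\lambda^2\,\frac{\ln|\mathcal Z|}n+h_*.\tag{4}$$

Thus, once the censored data have been seen, a short description of the parameter says little more about a new *uncensored* value. When $\mathcal Y_*$ is empty, the size of $\mathcal Y$ does not enter.

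*Proof.* Given $\theta$, let $Z_1,Z_2,\dots$ be independent copies of $Z$, independent of all other variables. They serve only in the proof. Put $\omega_k=(U,Z_1,\dots,Z_k)$ for $k\ge0$, and

$$q(y)=P(Y=y\mid\mathcal D),\qquad p_k(y)=P(Y=y\mid\mathcal D,\omega_k),$$

$$J_k=I(Y;\omega_k\mid\mathcal D),\qquad I_k=I(O;\omega_k\mid\mathcal D).$$

We regard $q$ and $p_k$ also as measures on $\mathcal Y$. By definition and by the chain rule,

$$J_k=E\sum_y\mathrm{kl}(p_k(y),q(y)),\qquad \Delta_k:=J_{k+1}-J_k=E\sum_y\mathrm{kl}(p_{k+1}(y),p_k(y)).$$

*Step 1: a bound on $I_k$.* We have $I_k\le I(W;\omega_k\mid\mathcal D)+H(O\mid W)$ and

$$I(W;\omega_k\mid\mathcal D)=\frac1n\sum_{i=0}^{n-1}I(W_{i+1};\omega_k\mid W_1,\dots,W_i)\le\frac{H(\omega_k)}n.$$

Therefore

$$I_k\le\frac{H(U)+k\ln|\mathcal Z|}n+H(O\mid W).\tag{5}$$

*Step 2: passing from $O$ to $Y$.* The vectors $(\mathcal D,\omega_k,Y,Z)$ and $(\mathcal D,\omega_k,Y,Z_{k+1})$ have the same law. From now on we may therefore take $O$ to be the block of $\pi_{Z_{k+1}}$ containing $Y$. For $S\subset\mathcal Y$ put

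$$Q(S)=P(O=S\mid\mathcal D),\qquad Q_k(S)=P(O=S\mid\mathcal D,\omega_k).$$

Since $E[p_k(S)\mid\mathcal D]=q(S)\ge Q(S)$,

$$E\,\frac{p_k(O)\,Q(O)}{q(O)\,Q_k(O)}\le E\sum_{S:\,Q(S)>0}Q(S)\frac{p_k(S)}{q(S)}=1.$$

As $I_k=E\ln(Q_k(O)/Q(O))$, Jensen's inequality gives

$$I_k\ge E\ln\frac{p_k(O)}{q(O)}=E\ln\frac{p_{k+1}(O)}{q(O)}-E\ln\frac{p_{k+1}(O)}{p_k(O)}.$$

Given $(\mathcal D,\omega_{k+1})$, the partition is fixed and $Y$ has law $p_{k+1}$. The two terms on the right are thus mean divergences restricted to this partition. The second is at most $\Delta_k$, by data processing. In the first we keep only the one-point blocks. With $e_y=1[\{y\}\in\pi_{Z_{k+1}}]$, we obtain

$$E\sum_y e_y\,\mathrm{kl}(p_{k+1}(y),q(y))\le I_k+\Delta_k.\tag{6}$$

*Step 3: a difference inequality.* Put

$$x_y=Q_k(\{y\}),\qquad \bar x_y=Q(\{y\}),\qquad g_y=E[e_y\mid\mathcal D,\omega_k].$$

Then $x_y=E[e_y\,p_{k+1}(y)\mid\mathcal D,\omega_k]$. Use homogeneity and joint convexity of $\mathrm{kl}$, conditionally on $(\mathcal D,\omega_k)$, in (6) and in $\Delta_k\ge E\sum_ye_y\mathrm{kl}(p_{k+1}(y),p_k(y))$. This gives

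$$E\sum_y\mathrm{kl}(x_y,g_yq(y))\le I_k+\Delta_k,\qquad E\sum_y\mathrm{kl}(x_y,g_yp_k(y))\le\Delta_k.$$

Keeping only one-point sets in the definition of $I_k$ gives $E\sum_y\mathrm{kl}(x_y,\bar x_y)\le I_k$.

For $y\notin\mathcal Y_*$, condition (3) and independence given $\theta$ imply $x_y\ge\alpha p_k(y)$ and $\bar x_y\ge\alpha q(y)$. Also, $p_k(y)=0$ almost surely where $q(y)=0$. Adding the three bounds and applying Lemma 1,

$$E\sum_{y\notin\mathcal Y_*}\mathrm{kl}(p_k(y),q(y))\le\lambda(I_k+\Delta_k).$$

For $y\in\mathcal Y_*$, the relations $p_k(y)\le1$ and $E[p_k(y)\mid\mathcal D]=q(y)$ give $E\,\mathrm{kl}(p_k(y),q(y))\le E[q(y)\ln(1/q(y))]$. By concavity these terms sum to at most $h_*$. Hence

$$J_k\le\lambda\,(I_k+J_{k+1}-J_k)+h_*.\tag{7}$$

*Step 4: iteration.* With $\rho=\lambda/(1+\lambda)$, inequality (7) reads $J_k\le\rho\,(I_k+h_*/\lambda+J_{k+1})$. As $J_k\le\ln|\mathcal Y|$ for all $k$,

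$$J_0\le\sum_{k\ge0}\rho^{k+1}(I_k+h_*/\lambda).$$

Now use (5), $\sum_k\rho^{k+1}=\lambda$ and $\sum_kk\rho^{k+1}=\lambda^2$. □

**Remark 1.** Step 1 is the classical chain rule argument, see Yang and Barron [20]. Revealing extra variables to reduce posterior dependence is an idea of Montanari [10] and of Raghavendra and Tan [13]. In Section 4 we bound regret by information about the optimal decision, as Russo and Van Roy [16] do, and remove the prior by minimax duality, as Bubeck et al. [2] do. The step particular to censoring is (7).

Two more lemmas are needed to pass to real-valued data.

**Lemma 2.** Take $n$ observations independent of $(Y,Z)$, and fix $j$ and $a\in(0,1]$. The probability that $\overline G_j(Y_j)\ge a$, $Y_j\le Z_j$, and none of the $n$ observed values of $X_j$ lies in $[Y_j,Z_j]$, is at most $\ln(e/a)/n$.

*Proof.* Let $\mu$ be the law of $Y_j$ restricted to $\{\overline G_j\ge a\}$, and let $c(z)=\max(a,\overline G_j(z))$. One observation falls in $[y,z]$ with probability at least $\int_{[y,z]}\overline G_j\,\mathrm d\mu\ge c(z)\mu[y,z]$. Since $\mu\{y\le z:\mu[y,z]\le s\}\le s$, the probability in question, given $Z_j=z$, is at most

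$$\int_{y\le z}e^{-nc(z)\mu[y,z]}\,\mu(\mathrm dy)\le\frac1{n\,c(z)}.$$

Similarly $P(\overline G_j(Z_j)\le s)\le s$. Hence $E[1/c(Z_j)]\le\int_0^1\mathrm ds/\max(a,s)=\ln(e/a)$. □

**Lemma 3.** Consider a decision problem with a finite sample space, a finite set of actions and an arbitrary parameter set. Let $R(\theta)$ be a real function. Suppose that for every finitely supported prior some randomized rule has mean risk at most $E\,R(\theta)$. Then one randomized rule has risk at most $R(\theta)$ for all $\theta$.

*Proof.* For finitely many parameters this is the minimax theorem for matrix games. The randomized rules form a compact set, and each parameter imposes a closed condition. The general case follows from the finite intersection property. □

## 4. MAIN RESULTS

Throughout this section $N\ge4$, and $C$ denotes absolute constants. The assumptions are as follows.

**A1.** The cost $\varphi(y,v)$ is measurable in $y$, and $0\le\varphi\le1$.

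**A2.** There are $\zeta\ge0$ and a set $V_0\subset V$ of $M$ decisions such that each $v\in V$ has a $v_0\in V_0$ with $\sup_y|\varphi(y,v)-\varphi(y,v_0)|\le\zeta$.

**A3.** For given $a\in(0,1]$ and $\eta\in[0,1]$, $P(\overline G(Y)<a)\le\eta$.

For finite $V$ we may take $\zeta=0$. The basic case of A3 is $\eta=0$. Define $\varepsilon_N>0$ by

$$\varepsilon_N^2=\frac{\ln M}{aN}+d\,\ln N\Big(\frac{\ln(e/a)}{a^2N}+\eta\Big).\tag{8}$$

### 4.1. Reduction to a finite model

Let $n=\lfloor N/2\rfloor$. The first $n$ observed vectors $X$ will serve as a grid, and the next $n$ observations will be coded by their positions in it. For the moment let $\Gamma=(\gamma_{ij})_{i\le n,\,j\le d}$ be any real array. The parameter is the triple $\theta=(F,G,\Gamma)$, where $(F,G)$ satisfies A3. Put

$$Y_j'=1+\#\{i:\gamma_{ij}<Y_j\},\qquad Z_j'=\#\{i:\gamma_{ij}\le Z_j\},\qquad L=\Big(\frac{\lfloor n\varphi(Y,v)\rfloor}{n}\Big)_{v\in V_0}.$$

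If $Y_j>Z_j$, then $Y_j'>Z_j'$. If $Y_j\le Z_j$, then $Y_j'\le Z_j'$, unless $[Y_j,Z_j]$ contains no $\gamma_{ij}$. In that case $Z_j'=Y_j'-1$.

The coded observation $W$ consists of $\delta$, the values $Y_j'$ with $\delta_j=1$, the values $Z_j'$ with $\delta_j=0$, and, for a complete observation, the label $L$. It is computable from $(X,\delta)$ and $\Gamma$. Its values lie in a finite set that does not depend on $\theta$.

Let $\overline G'(y')=P(Z'\ge y')$. Using two extra symbols $*$ and $\dagger$, define

$$\tilde Y=\begin{cases}(Y',*)&\text{if }\overline G(Y)<a,\\ \dagger&\text{if }\overline G(Y)\ge a,\ \overline G'(Y')<a/2,\\ (Y',L)&\text{otherwise.}\end{cases}$$

Given $\theta$, the variables $\tilde Y$ and $Z'$ are independent. The partition $\pi_{z'}$ is defined as follows. The point $\dagger$, and each point $(y',l)$ with $y'\le z'$, form one-point blocks. The block of any other point $(y',l)$ consists of all $(y'',l'')$ such that

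$$y_j''=y_j'\ \text{ where }y_j'\le z_j',\qquad y_j''>z_j'\ \text{ where }y_j'>z_j'.$$

The discrepancy between $W$ and the ideal observation is recorded by the indicators

$$\xi_j=1[Y_j\le Z_j,\ Y_j'>Z_j']\quad(j\le d),\qquad \xi_{d+1}=1[\tilde Y=\dagger],\qquad \xi_{d+2}=1[Y\le Z,\ \overline G(Y)<a].$$

Put

$$\kappa(\theta)=E_\theta\sum_{j=1}^{d+2}\xi_j,\qquad \psi(\theta)=\varepsilon_N^2+\frac{\ln N}a\,\kappa(\theta).$$

**Proposition 3.** Let A1–A3 hold.

1. For every finitely supported prior and every $U(\theta)$ with at most $M(n+1)$ values, $I(\tilde Y;U\mid\mathcal D)\le C\,E\psi(\theta)$.
2. If $(F,G)$ is fixed and $\Gamma$ consists of the first $n$ observed vectors $X$, then $E\psi(F,G,\Gamma)\le C\varepsilon_N^2$.

*Proof.* Apply Proposition 2 to $(\tilde Y,Z',W)$, taking for $\mathcal Y_*$ the points with label $*$. Condition (3) holds with $\alpha=a/2$. We have $|\mathcal Z|=|\mathcal Y_*|=(n+1)^d$ and $\eta_*\le\eta$, so

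$$h_*\le\eta\, d\ln(n+1)+\eta\ln n+1/n.$$

The block $O$ is a function of $(W,\xi)$. Indeed, it is $\{\dagger\}$ if $\xi_{d+1}=1$. Otherwise, each coordinate with $\xi_j=1$ is changed to one censored at $Y_j'-1$. If after this no coordinate is censored, the label is $*$ or $L$ according to $\xi_{d+2}$.

An indicator with mean $s$ has entropy at most $s\ln n+1/n$. Hence

$$H(O\mid W)\le H(\xi)\le\ln n\cdot E\kappa(\theta)+(d+2)/n.$$

Substitution into (4) proves the first claim.

For the second claim we average also over $\Gamma$. Since $\overline G(Y)\le\overline G_j(Y_j)$, A3 gives $P(Y_j\le Z_j,\ \overline G_j(Y_j)<a)\le a\eta$. By Lemma 2,

$$E\xi_j\le\frac{\ln(e/a)}n+a\eta\qquad(j\le d).$$

Likewise $E\xi_{d+2}\le a\eta$. Finally, $\overline G(Y)-\overline G'(Y')$ is the conditional probability, given $Y$ and $\Gamma$, that $Y\le Z$ but $Y'\not\le Z'$. Markov's inequality and Lemma 2 give

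$$E\xi_{d+1}\le\frac2a\sum_{j\le d}P(\overline G(Y)\ge a,\ \xi_j=1)\le\frac{2d\ln(e/a)}{an}.$$

Thus $E\kappa\le3d\ln(e/a)/(an)+(d+1)a\eta$, and the claim follows from (8). □

Let $\ell_v(\tilde Y)$ be the $v$-th entry of the label $L$, and let it be $0$ when $\tilde Y$ is $\dagger$ or has label $*$. For later use, note that

$$E_\theta\max_{v\in V_0}|\ell_v(\tilde Y)-\varphi(Y,v)|\le\frac1n+\eta+\kappa(\theta)\le C\psi(\theta).\tag{9}$$

### 4.2. Precision of the optimal cost and of the decision

**Theorem 1.** Let A1 and A2 hold. There is a randomized procedure $(v_N,\phi_N^*)$, depending on $a$ and $\eta$ but not on $F$ or $G$, such that for all $(F,G)$ satisfying A3

$$E\big[\phi_F(v_N)-\phi^*(F)\big]+E\big|\phi_N^*-\phi^*(F)\big|\le C\varepsilon_N+2\zeta.$$

*Proof.* Consider the decision problem with data $W_1,\dots,W_n$, actions in $V_0\times\{0,1/n,\dots,1\}$, and loss equal to the sum of the two errors. Fix a finitely supported prior. Put

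$$\tilde\phi_\theta(v)=E_\theta\ell_v(\tilde Y),\qquad m(\theta)=\min_{v\in V_0}\tilde\phi_\theta(v).$$

Let $u(\theta)$ be a minimizer, and take $U=(u,\lfloor nm\rfloor)$. Let $q$ and $p$ be the laws of $\tilde Y$ given $\mathcal D$ and given $(\mathcal D,U)$, respectively.

Let $\hat v$ minimize $\int\ell_v\,\mathrm dq$, and let $\hat m$ be the minimum. For every $v$,

$$\int\ell_v\,\mathrm dp=E[\tilde\phi_\theta(v)\mid\mathcal D,U]\ge E[m\mid\mathcal D,U],$$

with equality at $v=u$. So $\min_v\int\ell_v\,\mathrm dp=E[m\mid\mathcal D,U]$. This minimum differs from $\hat m$ by at most the total variation distance between $p$ and $q$. Pinsker's inequality gives

$$E\big|\hat m-E[m\mid\mathcal D,U]\big|\le\sqrt{J/2},\qquad J=I(\tilde Y;U\mid\mathcal D).$$

Further, $E\tilde\phi_\theta(\hat v)=E\hat m$, and $U$ determines $m$ to within $1/n$. Hence

$$E[\tilde\phi_\theta(\hat v)-m]\le\sqrt{J/2},\qquad E|\hat m-m|\le\sqrt{J/2}+1/n.\tag{10}$$

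Return $\hat v$ and $\lfloor n\hat m\rfloor/n$, and write $\bar\psi=E\psi(\theta)$. By A2, (9), (10) and Proposition 3, the mean risk is at most $2\zeta+C(\sqrt{\bar\psi}+\bar\psi)$. Since the loss is at most $2$, and since $\bar\psi\ge\varepsilon_N^2$, the mean risk is at most

$$2\zeta+C\sqrt{\bar\psi}\le2\zeta+C\bar\psi/\varepsilon_N.$$

Lemma 3 now gives a single rule with risk at most $2\zeta+C\psi(\theta)/\varepsilon_N$ for all $\theta$. Apply it to the second group of $n$ observations, coded by the grid formed from the first group. Conditioning on this grid and using the second part of Proposition 3 completes the proof. □

**Remark 2.** Suppose that $\eta=0$ and each $Z_j$ takes values in a known set of $s$ points. These points can serve as the grid. Then all $\xi_j$ vanish almost surely, so $H(O\mid W)=h_*=0$. The first inequality in (10) needs only $U=u$. The same proof then gives mean regret at most

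$$C\sqrt{\frac{\ln M}{aN}+\frac{d\ln(s+1)}{a^2N}}+\zeta,$$

with no factor $\ln N$.

Theorem 1 also covers censoring that removes the tails of $F$.

**Corollary 1.** Let A1 and A2 hold, and let $b,C_0>0$ be given. Consider all pairs $(F,G)$ with $P(\overline G(Y)<s)\le C_0s^{1/b}$ for every $s>0$. Uniformly over these pairs, both mean errors can be made at most

$$C\sqrt{(1+C_0)(\ln M+d\ln^2N)}\;N^{-1/(2+4b)}+2\zeta.$$

*Proof.* In Theorem 1 take $a=N^{-b/(1+2b)}$ and $\eta=\min(1,C_0a^{1/b})$. □

For scalar continuous $F$, this tail condition follows from $\overline G\ge a_0(1-F)^b$, which is the type of condition used in [19]. We do not claim that the exponent in Corollary 1 is optimal. The exponent $1/(2+b)$, obtained in [19] for scalar data with light tails and Lipschitz costs, is better.

### 4.3. Convergence of optimal solutions

A faster rate holds under the usual condition relating variance to excess cost.

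**A4.** For a given $B\ge1$, problem (1) has a solution $v_F^*$ such that, for all $v\in V$,

$$E_F\big(\varphi(Y,v)-\varphi(Y,v_F^*)\big)^2\le B\big(\phi_F(v)-\phi^*(F)\big).$$

**Theorem 2.** Let A1 and A2 hold. There is a randomized decision $v_N$, depending on $a,\eta,B$ but not on $F$ or $G$, such that for all $(F,G)$ satisfying A3 and A4

$$E\big[\phi_F(v_N)-\phi^*(F)\big]\le C\,(B\varepsilon_N^2+\zeta).$$

*Proof.* Fix a finitely supported prior on the triples satisfying A3 and A4. Let $U\in V_0$ approximate $v_F^*$ as in A2, and let $J=I(\tilde Y;U\mid\mathcal D)$. Draw $\hat v$ from the law of $U$ given $\mathcal D$, conditionally independently of all other variables.

Let $P$ be the law of $(\mathcal D,U,\hat v,\tilde Y)$. Let $P'$ be the law with the same conditional marginals under which $U,\hat v,\tilde Y$ are independent given $\mathcal D$. The divergence of $P$ from $P'$ is $J$, so $\sum(\sqrt P-\sqrt{P'})^2\le J$.

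Put $f=\ell_{\hat v}(\tilde Y)-\ell_U(\tilde Y)$. Then $|f|\le1$, and by symmetry $f$ has mean zero under $P'$. The identity

$$P-P'=2\sqrt P\,(\sqrt P-\sqrt{P'})-(\sqrt P-\sqrt{P'})^2$$

and the Cauchy–Schwarz inequality give $Ef\le2\sqrt{J\,Ef^2}+J$.

Let $f^*=\varphi(Y,\hat v)-\varphi(Y,v_F^*)$, so that $R=Ef^*$ is the mean regret. By A2 and (9),

$$\iota:=E|f-f^*|\le\zeta+C\,E\psi(\theta).$$

By A4, $Ef^2\le BR+2\iota$. Consequently

$$R\le\iota+J+2\sqrt{J(BR+2\iota)}\le\iota+J+2BJ+\frac{BR+2\iota}{2B}.$$

Thus $R\le4\iota+6BJ\le C(\zeta+B\,E\psi(\theta))$. Conclude by Lemma 3 and Proposition 3, as in Theorem 1. □

**Corollary 2.** Let A1 hold, and let A3 hold with $\eta=0$. Let $V$ be a compact subset of the unit ball of $R^p$, and let $\varphi$ be Lipschitz in $v$ with a constant $L_0$ not depending on $y$. Then both mean errors can be made $O\big(\sqrt{(p+d)\ln N/N}\big)$.

If moreover $\phi_F(v)-\phi^*(F)\ge c_0|v-v_F^*|^2$ on $V$ for a given $c_0>0$, then some procedure satisfies

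$$E|v_N-v_F^*|^2=O\Big(\frac{(p+d)\ln N}N\Big).$$

The constants depend only on $a$, $L_0$ and $c_0$.

*Proof.* A2 holds with $\zeta=1/N$ and $M\le(1+2L_0N)^p$. The growth condition gives A4 with $B=\max(1,L_0^2/c_0)$. Apply Theorems 1 and 2. □

## 5. EXAMPLE

We now show that the term containing the dimension is unavoidable. Let

$$h(y)=\tfrac12\big(1+\cos\pi(y_1+\dots+y_d)\big),$$

and consider the problem with two decisions

$$\varphi(y,0)=\tfrac12,\qquad \varphi(y,1)=h(y).\tag{11}$$

Let $\mathcal P_a$ be the set of pairs $(F,G)$ with $Y\in\{0,2,3\}^d$, $Z\in\{1,4\}^d$ and $\overline G(Y)\ge a$ almost surely. If $G$ is known, Proposition 1 solves (11) on $\mathcal P_a$ with error $O((aN)^{-1/2})$ in every dimension.

**Theorem 3.** For each integer $K\ge1$ there are $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, $0<a\le1/2$ and $N\le d^K$. Define $\Delta$ by either of the formulas

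$$\text{(i)}\quad\Delta=c\min\Big(1,\sqrt{\frac dN}\Big),$$

$$\text{(ii)}\quad\Delta=\frac{c}{a\,\ln^{K+2}(e/a)}\sqrt{\frac dN},\qquad\text{provided that } N\ge a^{-3}d\ln^4d.$$

Then, for every randomized procedure in problem (11),

$$\sup_{\mathcal P_a}E\big[\phi_F(v_N)-\phi^*(F)\big]\ge\frac\Delta3,\qquad \sup_{\mathcal P_a}E\big|\phi_N^*-\phi^*(F)\big|\ge\frac\Delta6.$$

For the cost $(v-h(y))^2$, $v\in[0,1]$, which satisfies A4 with $B=4$, the supremum of the mean regret is at least $\Delta^2/3$.

The construction hides a correlation between the cost and the probability of a complete observation. This principle is known from missing-data problems (Robins and Ritov [14], Robins et al. [15]). Here it has to be realized by a censoring vector independent of $Y$, whose censoring pattern is itself observed.

*Proof.* Constants may depend on $K$. Limits are taken as $d\to\infty$, uniformly in the admissible $a$ and $N$.

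*Step 1: parameters.* Put $r=2K+2$. We choose an integer $t$, a number $s$, and a family $\mathcal S$ of subsets of $\{1,\dots,t\}$. The family is closed under symmetric difference, and its nonempty members have at least $r$ elements. Let $m=|\mathcal S|-1$.

In case (i), take $t=r$, $s=1/2$ and $\mathcal S=\{\emptyset,\{1,\dots,t\}\}$.

In case (ii), take $t=\max(r,\lceil\log_2(1/a)\rceil)$, $s=2^{t/2}$, and a maximal family $\mathcal S$. By maximality, every subset is within Hamming distance $r-1$ of a member of $\mathcal S$, so $|\mathcal S|\ge\max(2,2^tt^{-r})$. Thus, in this case,

$$2^{t-1}t^{-r}\le m\le2^t,\qquad 1/a\le2^t\le2^r/a\le2^rd^{K/3},\qquad t=O(\ln d).$$

In both cases put

$$D=\lfloor d/(2t)\rfloor,\qquad k=2+\big\lceil\sqrt{8Nm/D}\,\big\rceil.$$

Then $k=O(d^{2K/3})$, and therefore $kD^{-K}\to0$. In case (ii) we also have

$$\frac k{ms^2}\ge\sqrt{\frac{16\,tN}{8^t\,d}}\ge c'\sqrt t\,\ln^2d\tag{12}$$

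for a constant $c'>0$. In both cases $k\ge2(1+s)m$ for large $d$.

*Step 2: the distributions.* Index $2tD$ of the coordinates by $(l,j)$, where $l\le t$ and $j\in\{\pm1,\dots,\pm D\}$. In the remaining coordinates set $Y=0$ and $Z=4$.

Let $A=(A_1,\dots,A_t)$ be uniform on $\{\pm1,\dots,\pm D\}^t$. Given $A$, draw signs $\beta_1,\dots,\beta_t$ with probabilities $2^{-t}(1+\mu(A)\beta)$, where $\beta=\prod_l\beta_l$ and $\mu$ is specified below. Put $Y_{l,A_l}=2$ if $\beta_l=1$ and $Y_{l,A_l}=3$ otherwise. All other coordinates are $0$. Then

$$E_Fh(Y)-\tfrac12=\tfrac12E_A\,\mu(A).$$

An observation is equivalent to $A$, the pattern $w\in\{\pm1\}^t$, and the signs $\beta_l$ with $w_l=1$. Here $w_l=1$ means $Z_{l,A_l}=4$. We write $+$ for the pattern $(1,\dots,1)$. If $w\ne+$, the visible signs are independent and fair.

A *key* $u=(u_1,\dots,u_t)$ consists of odd functions $u_l:\{\pm1,\dots,\pm D\}\to\{\pm1\}$. It defines a censoring law $G_u$ as follows. Draw $\sigma$ uniformly from the sign vectors with $\prod_{l\in S}\sigma_l=1$ for all $S\in\mathcal S$. Set $Z_{l,j}=4$ if $\sigma_lu_l(j)=1$, and $Z_{l,j}=1$ otherwise. By orthogonality of characters, the pattern then has probabilities $2^{-t}(1+f_u(A,w))$ given $A$, where

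$$f_u(A,w)=\sum_{S\in\mathcal S\setminus\{\emptyset\}}\ \prod_{l\in S}w_l\,u_l(A_l)\ \in\{-1,m\}.$$

Since the $u_l$ are odd, for any keys $u,u'$ and any $w$,

$$E_Af_u=0,\qquad E_Af_uf_{u'}=R(u,u'):=\sum_{S\in\mathcal S\setminus\{\emptyset\}}\ \prod_{l\in S}\rho_l,\qquad \rho_l=\frac1D\sum_{j=1}^Du_l(j)u_l'(j).\tag{13}$$

Draw independent uniform keys $u^1,\dots,u^k$, and put $T_j=k^{-1}\sum_{i\le j}f_{u^i}$. Let $G$ be the following mixture on the indexed coordinates:

- with probability $a$, all coordinates equal $4$;
- with probability $\frac12-a$, all coordinates equal $1$;
- with probability $\frac14$, they are independent and uniform on $\{1,4\}$;
- with probability $\frac1{4k}$ each, $Z$ follows $G_{u^i}$, $i=1,\dots,k$.

Given $A$, the pattern has probabilities $q_0(w)+2^{-t-2}T_k(A,w)$. Here $q_0$ is a fixed distribution with $q_0(w)\ge2^{-t-1}$ and $g_0:=q_0(+)=a+2^{-t-1}$. For a sign $\tau=\pm1$ define

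$$x(A)=2^{-t-2}\,T_k(A,+),\qquad \mu(A)=\frac{\tau s\,x(A)}{g_0+x(A)}.$$

Let $\Omega_j$ be the event that $(1+s)|T_i(A,+)|\le3/2$ for all $A$ and all $i\le j$. On $\Omega_k$ we have $(1+s)|x|\le3g_0/4$. Hence $|x|\le g_0/2$ and $|\mu|\le1$, and $(F,G)$ is a well-defined member of $\mathcal P_a$.

In case (i) the event $\Omega_k$ is certain. In case (ii), for fixed $A$, the variables $f_{u^i}(A,+)$ are independent and centered, have variance $m$, and are bounded by $m$. The maximal form of Bernstein's inequality, at level $k/s$, and (12) give

$$P(\Omega_k^c)\le2d^{\,t}\exp\big(-k/(3ms^2)\big)\to0.$$

*Step 3: the two signs give different costs.* By (13),

$$k^2E_AT_k(A,+)^2=km+\sum_{i\ne i'}R(u^i,u^{i'}).$$

The terms belonging to distinct unordered pairs are centered and uncorrelated, with variances at most $mD^{-r}$. By Chebyshev's inequality, $E_AT_k(A,+)^2\ge m/(2k)$ with probability at least $1-8D^{-r}$. Let $\Omega$ be the intersection of this event with $\Omega_k$. Then $P(\Omega)\to1$.

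On $\Omega$, because $E_Ax=0$,

$$-\tau E_A\mu=s\,E_A\frac{x^2}{g_0(g_0+x)}\ge\frac{sm}{48\,k\,(2^tg_0)^2}.$$

The number $2^tg_0$ is bounded. In case (i), $sm/k$ is at least a constant times $\min(1,\sqrt{d/N})$. In case (ii), it is at least a constant times $2^tt^{-(r+1)/2}\sqrt{d/N}$. With a suitable $c$, we therefore have on $\Omega$

$$-\tau\big(E_Fh(Y)-\tfrac12\big)\ge\Delta.\tag{14}$$

*Step 4: the data do not reveal the sign.* Let $Q_0$ be the law of an observation with $A$ uniform, $w$ independent with law $q_0$, and fair visible signs. Define signed measures $Q_j$, each of total mass one, by

$$\frac{\mathrm dQ_j}{\mathrm dQ_0}=1+\frac{2^{-t-2}\,T_j(A,w)}{q_0(w)}\big(1+\tau s\beta\,1[w=+]\big).\tag{15}$$

On $\Omega_k$, the law of one observation is $Q_k$. On $\Omega_j$ we have $Q_j\ge Q_0/4$; for $w\neq+$ this uses $T_j\ge-1$.

We add the keys one at a time. The measure $Q^{u}=Q_0+4(Q_j-Q_{j-1})$ depends on the keys only through $u=u^j$. It is a probability measure, since $k\ge2(1+s)m$. On $\Omega_{j-1}$,

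$$Q_{j-1}=\tfrac14Q_0+\tfrac34Q',\qquad Q_j=\tfrac14Q^u+\tfrac34Q',$$

where $Q'$ is a probability measure determined by the earlier keys. Replacing each observation, with probability $3/4$, by a draw from $Q'$ cannot increase the $L_1$ distance. Thus, on $\Omega_{j-1}$,

$$\big\|E_{u^j}Q_j^{\otimes N}-Q_{j-1}^{\otimes N}\big\|_1\le\big\|E_u(Q^u)^{\otimes N}-Q_0^{\otimes N}\big\|_1\le\chi,\tag{16}$$

where $\chi^2$ is the chi-square divergence of $E_u(Q^u)^{\otimes N}$ from $Q_0^{\otimes N}$.

By (13), the inner product in $L_2(Q_0)$ of the densities of $Q^u$ and $Q^{u'}$ equals $1+\lambda_0R(u,u')$, where

$$\lambda_0=\sum_w\frac{4^{-t}\,(1+s^2\,1[w=+])}{k^2\,q_0(w)}\le\frac4{k^2}.$$

Put $\lambda=Nm\lambda_0$, so that $\lambda\le D/2$. For independent keys $u,u'$, convexity gives

$$1+\chi^2=E(1+\lambda_0R)^N\le Ee^{N\lambda_0R}\le\frac1m\sum_{S\in\mathcal S\setminus\{\emptyset\}}E\exp\Big(\lambda\prod_{l\in S}\rho_l\Big).$$

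The $\rho_l$ are independent means of $D$ fair signs. Their odd moments vanish, and for $i\ge1$

$$E\rho_l^{2i}\le\frac{(2i-1)!!}{D^i},\qquad E\rho_l^{2i}\le\frac1D.$$

Expand the exponential. Use the first bound for two indices in $S$ and the second for the others. Since $((2i-1)!!)^2\le(2i)!$ and $|S|\ge r$,

$$\chi^2\le D^{2-r}\sum_{i\ge1}(\lambda/D)^{2i}\le D^{-2K}.$$

Let $\Pi_j=E[1_{\Omega_j}Q_j^{\otimes N}]$, so that $\Pi_0=Q_0^{\otimes N}$. As $Q_j$ is a probability measure on $\Omega_{j-1}$, inequality (16) yields

$$\|\Pi_j-\Pi_{j-1}\|_1\le\chi+P(\Omega_{j-1}\setminus\Omega_j).$$

Summing over $j$,

$$\|\Pi_k-Q_0^{\otimes N}\|_1\le kD^{-K}+P(\Omega_k^c)\to0.$$

*Step 5: conclusion.* Draw the keys conditionally on $\Omega$, and draw $\tau$ as an independent fair sign. For either value of $\tau$, the law of the data is within $o(1)$ of $Q_0^{\otimes N}$. Hence, for large $d$, every guess of $\tau$ is wrong with probability at least $1/3$.

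Now use (14). A decision in (11) is such a guess, and a wrong one has regret at least $\Delta$. The optimal value is either $1/2$ or at most $1/2-\Delta$. Comparing $\phi_N^*$ with $1/2-\Delta/2$ thus gives a guess whose failure implies an error of at least $\Delta/2$. For the quadratic cost the regret is $(v_N-E_Fh)^2$, and we compare $v_N$ with $1/2$. □

Let $a\le1/2$ and $K$ be fixed, and let $d$ be large. Remark 2 and Theorem 3(i) show that, for $4\le N\le d^K$, the minimax regret in (11) over $\mathcal P_a$ has the exact order $\min(1,\sqrt{d/N})$. Theorem 3(ii) shows that the power of $a$ in the dimension term of (8) cannot be improved either.

**Remark 3.** The example also indicates an obstacle to fast computation. Suppose that an algorithm solves (11) on $\mathcal P_{1/2}$ with mean regret $\varepsilon$, using time and sample size at most $(d/\varepsilon)^K$, for all $d$ and $\varepsilon$. Fix $t$, and consider independent pairs $(A,\gamma)$ with $A$ uniform and $\gamma=\pm1$. Suppose that either $\gamma$ is pure noise, or $E[\gamma\mid A]=\frac12\prod_lu_l(A_l)$ for an unknown key.

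Draw a fair sign $\tau$. Turn each pair into an observation by (15), with $s=1/2$ and with $\gamma\prod_lw_l$ in place of $T_j$. In the first case the result does not depend on $\tau$. In the second it comes from a member of $\mathcal P_{1/2}$, in which $G_u$ has weight $1/8$ and the uniform component has weight $3/8$. As in Step 3, (14) holds with a gap depending only on $t$. The algorithm then recovers $\tau$ with probability at least $3/4$ from $O(D^K)$ pairs.

Noisy parities of any fixed length $t$ would thus be detectable in polynomial time from $O(D^K)$ samples. This is conjectured to be impossible for $t>2K$; see Feldman et al. [5] for evidence. None of our theorems uses this conjecture.

## 6. CONCLUSION

We have shown that a stochastic optimization problem with bounded cost can be solved from componentwise censored vectors with a sample size essentially linear in their dimension. The assumptions on the data are independent censoring and a known positive lower bound $a$ on the probability of observing each value completely. The result covers the optimal value, the true cost of the computed decision and, under quadratic growth, the decision itself. In the range of Theorem 3(ii), not knowing the censoring law multiplies the sample size needed for two decisions by $d/a$, up to logarithms.

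We have not determined whether the factor $\ln N$ is needed for continuous censoring. The exact dependence on $d$ for superpolynomial $N$, and the best exponent in Corollary 1, also remain open.
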